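\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Lifetime of a Free-Surface Step in the Tank-Liquid System with Surface Tension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the viscous Saint-Venant model with the exact curvature term, a vertical step of the free surface has finite mechanical energy. We determine how long such a step survives in a tank driven by the feedback law of Karafyllis, Vokos and Krstic. For suitable gains and for initial states that are small in $\mathbb R^2\times BV\times L^2$, we construct global, spill-free, exponentially decaying weak solutions, uniformly for surface tension coefficients $\sigma$ in a bounded range. Along these solutions the level enters $H^1$ in finite time. However, a single step between two Lipschitz profiles, with bounded initial velocity, does not disappear at once. As $\sigma\to0$ its lifetime is
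\[
\frac{\mu}{2gh^*}\ln\frac{gJ_\infty^2}{8\sigma}+o(1),
\]
where $\mu$ is the viscosity, $g$ is the acceleration of gravity, $h^*$ is the level at rest and $J_\infty$ is an effective step height, comparable to the initial one. The results concern the constructed solutions; uniqueness is not proved.
\end{abstract}

\section{Introduction}

The Saint-Venant equations are the standard one-dimensional description of a liquid in a moving tank. For the inviscid model, controllability and stabilization are studied in \cite{Coron,CHXZ}. For the viscous model (see \cite{GP}), Karafyllis and Krstic \cite{KK} obtained spill-free stabilization by means of a Control Lyapunov Functional (CLF). Karafyllis, Vokos and Krstic then showed that a feedback law of the same form tolerates wall friction \cite{KVKf} and surface tension \cite{KVK}. These nonlinear results are estimates for classical solutions, whose existence is assumed (see the survey \cite{KKs}).

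A distinctive choice in \cite{KVK} is to keep the exact curvature of the surface. The capillary energy is then a length, so a vertical step, such as the one left when a partition is pulled out of the tank, has finite energy. The CLF of \cite{KVK}, on the other hand, contains the $H^1$ norm of the level and is infinite for such a state. This suggests a question: \emph{does a step ever disappear, so that the CLF becomes finite, and if so, when?}

Neighboring theories do not answer it. Without surface tension the model is a barotropic Navier-Stokes system. For such systems, as is known from the work of Hoff \cite{Hoff}, density jumps travel with the fluid and decay, but do not vanish. Haspot \cite{Haspot} treats discontinuous densities for general viscosities, including the instantaneous smoothing caused by a suitably singular initial velocity. With a capillary energy that is quadratic in the gradient, as in \cite{BH,LLP,LWZ}, a step has infinite energy; in \cite{BH} discontinuous solutions appear in the limit of zero capillarity. Discontinuities and delayed smoothing are known for scalar equations with saturating flux \cite{BDP,CCCSS} and for curve shortening flow \cite{ST}. These works suggest the qualitative picture, but the comparison principles of scalar equations are not available for a liquid with inertia.

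We prove three results. All of them assume two restrictions on the gains, an upper bound for $\sigma$, and an initial state that is small in $\mathbb R^2\times BV\times L^2$. The smallness does not depend on $\sigma$ and places no bound on the slope.
\begin{itemize}
\item The closed loop has a global, spill-free, exponentially decaying weak solution (Theorem \ref{t1}).
\item Along the constructed solutions, the level belongs to $H^1$ after the time $\frac{\mu}{2gh^*}\ln_+\frac1\sigma+O(1)$ (Theorem \ref{t2}).
\item A single step between Lipschitz profiles, with bounded initial velocity, survives for a positive time. For small $\sigma$ it disappears when the height predicted by the decay law without surface tension has fallen to $(1+o(1))\sqrt{8\sigma/g}$ (Theorem \ref{t3}).
\end{itemize}
To our knowledge, neither existence for this closed loop nor a lifetime law for a jump in a viscous capillary fluid was available before.

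Like the CLF of \cite{KVK}, our functional uses the effective velocity of the Bresch-Desjardins entropy \cite{BD}. Non-quadratic functions of a velocity were used by Mellet and Vasseur \cite{MV}, and the effective momentum is treated as a measure in \cite{Haspot}. The meaning that we give to the curvature of a $BV$ graph comes from the theory of linear growth functionals \cite{ACM}. The new ingredient is an inequality for convex functions of the effective velocity whose capillary errors are small enough to permit localization on the capillary scale $\sqrt\sigma$.

Section \ref{s2} describes the model. Section \ref{s3} introduces the functional and the solutions, and states the results. Section \ref{s4} contains the proofs, and Section \ref{s5} lists what remains open.

\subsection*{Notation}
\begin{itemize}
\item[$*$] $\mathbb R_+=[0,\infty)$, $s_+=\max(s,0)$ and $\ln_+s=(\ln s)_+$.
\item[$*$] Function spaces, the norms $\|\cdot\|_p$ and integrals without limits refer to $y\in(0,m)$, unless stated otherwise. The profile of $h$ at time $t$ is $h[t]$.
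\item[$*$] For $h\in BV$, the measure $Dh$ is its derivative and $\TV(h)$ is its total variation. The values $h(0)$, $h(m)$ are one-sided limits.
\end{itemize}

\section{The Control Problem}\label{s2}

Let $\xi$ be the position error of the tank, $w$ its velocity and $-f$ its acceleration. In the model of \cite{KVK}, the level $h$ and the relative velocity $v$ of the liquid satisfy, for $0<x<L$,
\begin{gather*}
h_t+(hv)_x=0,\\
(hv)_t+\Big(hv^2+\frac g2h^2\Big)_x-\sigma h\Big(\frac{h_{xx}}{(1+h_x^2)^{3/2}}\Big)_x=\mu(hv_x)_x+hf,
\end{gather*}
with $v=h_x=0$ at both walls and $g,\mu,\sigma>0$. The mass $m=\int_0^Lh\,dx$ is constant. The level at rest $h^*=m/L$ is lower than the height $H_{\max}$ of the walls.

Since a step travels with the liquid, we use the mass coordinate $y=\int_0^xh\in[0,m]$. This change of variable is bi-Lipschitz when $h$ and $1/h$ are bounded. We write
\begin{equation}\label{pz}
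p=hh_y,\qquad z=\frac{p}{\sqrt{1+p^2}},\qquad c=\sqrt{1-z^2}
\end{equation}
for the slope $h_x$ and for the sine and cosine of the inclination of the surface. Because $hz_{xx}=(hz_x+c)_x$, the model becomes
\begin{gather}
\dot\xi=w,\qquad \dot w=-f,\qquad h_t=-h^2v_y,\label{m1}\\
v_t=\Big(\mu h^2v_y-\frac g2h^2+\sigma(h^2z_y+c)\Big)_y+f,\label{m2}
\end{gather}
with $v=z=0$ at $y=0,m$ and $\int h^{-1}=L$. The feedback law of \cite{KVK}, with gains $\omega,k,q,\delta>0$, reads
\begin{equation}\label{fb}
f=-\omega\Big((\delta+1)\int v+\mu\big(h(t,m)-h(t,0)\big)-q(w+k\xi)\Big).
\end{equation}

Suppose that $h$ jumps at $y_0$, and set
\begin{equation}\label{J}
h_\pm(t)=h(t,y_0\pm),\qquad J=h_+-h_-,\qquad \bar h=\tfrac12(h_++h_-).
\end{equation}
When $\sigma=0$, continuity of the stress in \eqref{m2} gives the classical law $\mu\dot J=-g\bar hJ$. The jump then never vanishes, and near equilibrium it decays at the rate
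\[
\lambda:=gh^*/\mu .
\]
Our objective is to stabilize discontinuous states without spillage when $\sigma>0$, and to find what replaces this law.

\section{The closed loop with discontinuous levels}\label{s3}

\subsection{The state space}

A \emph{state} is a quadruple $(\xi,w,h,v)\in\mathbb R^2\times BV\times L^2$ with $\inf h>0$ and $\int h^{-1}=L$. Its size is
\[
N=|\xi|+|w|+\TV(h)+\|v\|_2 .
\]
Since $\inf h\le h^*\le\sup h$, we have $\|h-h^*\|_\infty\le \TV(h)\le N$. A state is \emph{regular} if $h\in C^1([0,m])$, $v\in C^0([0,m])$ and $h^*/2\le h\le2h^*$.

\begin{definition}\label{d1}
A weak solution is a family of states, defined for $t\ge0$, with $N$ and $1/h$ bounded, together with a function $z\in L^1_{loc}(\mathbb R_+;H^1_0)$ with $|z|\le1$, such that:
\begin{itemize}
\item[(a)] $\xi,w$ are Lipschitz, $h\in C^0(\mathbb R_+;L^1)$, and $v\in L^2_{loc}(\mathbb R_+;H_0^1)$ is weakly continuous with values in $L^2$;
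\item[(b)] \eqref{m1} and \eqref{m2} hold in the sense of distributions, with $c=\sqrt{1-z^2}$ and $f$ given by \eqref{fb};
\item[(c)] for almost every $t$, we have $z=p/\sqrt{1+p^2}$ a.e., where $p$ is the density of the absolutely continuous part of $D(h^2/2)$. Moreover, $z=1$ a.e.\ with respect to the positive singular part of this measure, and $z=-1$ a.e.\ with respect to its negative singular part.
\end{itemize}
\end{definition}

Condition (c) says that the surface, completed by vertical segments at the jumps, has a continuous tangent.

\subsection{A Control Lyapunov Functional of linear growth}

For a regular state, the mechanical energy and the effective velocity are
\[
E=\int\Big(\frac{v^2}2+\frac{g(h-h^*)^2}{2h}+\sigma\Big(\sqrt{h^{-2}+h_y^2}-h^{-1}\Big)\Big),\qquad u=v+\mu h_y .
\]
The CLF of \cite{KVK} contains $\frac12\int u^2$, which is infinite for a step. We use instead
\begin{equation}\label{V}
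\V=\delta E+\int G(u)+\frac{qk^2}2\xi^2+\frac q2(w+k\xi)^2,\qquad G(u)=a\sqrt{a^2+u^2}-a^2 .
\end{equation}
The constant $a\in(0,1]$ is fixed in Lemma \ref{l3}. This functional measures the size $N$ of the state.

\begin{lemma}\label{l1}
Given $a$, the gains and $\bar\sigma>0$, there is $C>0$ such that, for all $\sigma\in(0,\bar\sigma]$ and all regular states,
\[
N\le C(\sqrt{\V}+\V),\qquad \V\le C(N+N^2).
\]
\end{lemma}

\subsection{Stabilization and lifetime results}

\begin{theorem}[Stabilization of discontinuous states]\label{t1}
For every $\bar\sigma>0$ there is $\delta_0>0$, and for every $\delta\ge\delta_0$ and $\omega>0$ there is $\theta>0$, such that the following holds. If $k,q>0$ and $k\le\theta q$, there exist $\varepsilon,M,\gamma>0$ with the property:

\smallskip\noindent
{\normalfont\textbf{(P)}} For every $\sigma\in(0,\bar\sigma]$ and every initial state of size $N_0\le\varepsilon$ there is a weak solution which, for all $t\ge0$, satisfies $h^*/2\le h\le 2h^*$, $\sup h[t]<H_{\max}$ and
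\begin{equation}\label{dec}
N(t)+\Big(\int_t^\infty\|v_y[t']\|_2^2\,dt'\Big)^{1/2}\le M\sqrt{N_0}\,e^{-\gamma t}.
\end{equation}
\end{theorem}

These solutions are obtained as subsequential limits of an implicit time discretization with mollified data. We call any such limit a \emph{limit solution}.

\begin{theorem}[All steps disappear]\label{t2}
Under the assumptions of Theorem \ref{t1}, the constants $M,\gamma$ can be chosen so that every limit solution satisfies $h[t]\in H^1$ and
\[
\|h_y[t]\|_2\le Me^{-\gamma(t-T_\sigma)}\quad\text{for all}\quad t\ge T_\sigma:=\frac{\mu}{2gh^*}\ln_+\frac1\sigma+M .
\]
\end{theorem}

\begin{theorem}[Lifetime of a step]\label{t3}
Under the assumptions of Theorem \ref{t1}, fix an initial state with $N_0\le\varepsilon$ and $v[0]\in L^\infty$. Suppose that $h[0]$ is Lipschitz on each side of a point $y_0\in(0,m)$ and has a jump $J_0\ne0$ there. For each $\sigma\in(0,\bar\sigma]$ take any limit solution, define $J,\bar h$ by \eqref{J}, and let $T=\inf\{t:J(t)=0\}$.
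\begin{itemize}
\item[(i)] The level $h[t]$ is locally $H^1$ away from $y_0$, the function $J$ is continuous, and $0<T\le T_\sigma$.
\item[(ii)] There are $C,\gamma'>0$, independent of $\sigma$, such that for $0\le t\le T$
\begin{equation}\label{law}
\bigg|J(t)-J_0\exp\Big(-\frac g\mu\int_0^t\bar h\,dt'\Big)+\sgn(J_0)\sqrt{\frac{8\sigma}g}\,\bigg|\le C\sqrt\sigma\big(e^{-\gamma't}+\sigma^{1/10}\big).
\end{equation}
\item[(iii)] Let $J_\infty=J_0\exp\big(-\frac g\mu\int_0^\infty(\bar h-h^*)\,dt\big)$. Then $|\ln(J_\infty/J_0)|\le gM\sqrt{N_0}/(\mu\gamma)$ and
\[
T=\frac{\mu}{2gh^*}\ln\frac{gJ_\infty^2}{8\sigma}+o(1)\qquad\text{as }\sigma\to0 .
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks on Theorems \ref{t1}--\ref{t3}.}

\noindent 1) For the data of Theorem \ref{t3}, the CLF of \cite{KVK} is infinite on $[0,T)$ and is bounded on $[T_\sigma,\infty)$ uniformly in $\sigma$. Although $J_\infty$ depends on the solution, its bounds do not depend on $\sigma$. Hence $T_\sigma-T=O(1)$, and the time in Theorem \ref{t2} is optimal up to an additive constant.

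\noindent 2) The quantity $\sqrt{2\sigma/g}$ is the classical capillary rise at a perfectly wetting wall. The proof shows that one such meniscus forms at the foot of the step and an inverted one at its top. The step ends when the two meet.

\noindent 3) The feedback law is unchanged, and its tuning needs only an upper bound for $\sigma$. Theorem \ref{t1} does not contain the theorem of \cite{KVK}, which allows every $\delta>0$ and gives an explicit set of initial states with levels in $H^1$.

\section{Proofs}\label{s4}

We write $\ell=\sqrt\sigma$ and $s=w+k\xi$. Unless stated otherwise, constants are independent of $\sigma\in(0,\bar\sigma]$, of time, of the time step and of the initial state. The constant $C$ may increase, and $\gamma>0$ may decrease, from line to line. Direct computation gives
\begin{equation}\label{G}
\begin{gathered}
|G'|\le a,\qquad G'^2\le2G,\qquad uG'\ge G+\tfrac12G'^2,\qquad |u-G'|\le G/a,\\
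G''=(1+u^2/a^2)^{-3/2},\qquad |u|^3G''=|G'|^3\le aG'^2 .
\end{gathered}
\end{equation}
Moreover, $G(u)$ is comparable to $\min(u^2,|u|)$.

\begin{proof}[Proof of Lemma \ref{l1}]
By \eqref{G}, $|u|\le\sqrt{2G}+G/a$. Therefore
\begin{equation}\label{u1}
\|u\|_1\le\Big(2m\int G(u)\Big)^{1/2}+\frac1a\int G(u).
\end{equation}
Together with $\mu\TV(h)\le\|u\|_1+\|v\|_1$, this gives the first inequality. The second follows from $G(u)\le a|u|$, $\|h-h^*\|_\infty\le N$ and $\sqrt{h^{-2}+h_y^2}-h^{-1}\le|h_y|$.
\end{proof}

We next introduce the discretization. Let $0<\tau\le\tau_0:=\min(1,\mu h^*/(4\bar\sigma))$. The superscript $-$ denotes the previous time step, and $\partial F=(F-F^-)/\tau$. The scheme is
\begin{equation}\label{sch}
\begin{gathered}
\partial\xi=w,\qquad\partial w=-f,\qquad\partial h=-hh^-v_y,\\
\partial v=\Big(\mu hh^-v_y-\frac g2h^2+\sigma K\Big)_y+f,\qquad K=hh^-z_y+c,
\end{gathered}
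\end{equation}
with $v=z=0$ at $y=0,m$. Here $p,z,c,f$ are given by \eqref{pz} and \eqref{fb} at the new state. A \emph{transition} is a pair of regular states that satisfies \eqref{sch}, with $h,v\in C^2$ and $K\in C^1$. For a transition,
\begin{equation}\label{ueq}
\partial(1/h)=v_y,\qquad \partial u=\sigma K_y-gp+f,\qquad p=\frac h\mu(u-v),
\end{equation}
and $\lambda/2\le gh/\mu\le2\lambda$. Since $z_y=c^3p_y$ and $p_y=hh_{yy}+h_y^2$, we also have
\begin{equation}\label{zy}
z_y=\frac h\mu c^3(u_y-v_y)+\frac{cz^2}{h^2}.
\end{equation}

Five lemmas prepare the proofs of the theorems. The first is the basic inequality.

\begin{lemma}\label{l2}
Let $\chi$ be Lipschitz. Let $\Phi(y,u)$ be either $\chi(y)G(u)$ with $\chi>0$, or $\chi^2(y)(|u|-b)_+^2$ with $b\ge1$. Let $P$ be either of the functions $1+|p|$ and $|p|^3$. There are $\beta_0,C>0$, depending only on $\mu$ and $h^*$, such that every transition satisfies
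\begin{align*}
\partial\int\Phi\le{}&\int\Phi_u\Big(f-\frac{gh}\mu(u-v)\Big)-\beta_0\sigma\int\Phi_{uu}c^3u_y^2\\
&+C\sigma\int_{\{\Phi_{uu}>0\}}\Big(\Phi_{uu}(v_y^2+P)+\frac{c^3\Phi_{uy}^2}{\Phi_{uu}}\Big).
\end{align*}
\end{lemma}

\begin{proof}
By convexity, $\partial\int\Phi\le\int\Phi_u\,\partial u$. In view of \eqref{ueq}, it remains to estimate $\int\Phi_uK_y$. By \eqref{zy},
\[
K=\beta c^3(u_y-v_y)+\rho_0,\qquad\beta=h^2h^-/\mu,\qquad\rho_0=c\,(1+z^2h^-/h).
\]
Put $\rho_1=\rho_0-1$. Then $|\rho_0|\le5c$ and $|\rho_1|\le5\min(1,p^2)$, so that
\begin{equation}\label{rho}
\rho_0^2/c^3\le C(1+|p|),\qquad\rho_1^2/c^3\le C|p|^3 .
\end{equation}
The Lipschitz function $y\mapsto\Phi_u(y,u(y))$ vanishes at both walls, and its derivative vanishes a.e.\ outside $\{\Phi_{uu}>0\}$. Hence, for both $i=0$ and $i=1$,
\begin{align*}
\int\Phi_uK_y&=-\int(\Phi_{uu}u_y+\Phi_{uy})\big(\beta c^3(u_y-v_y)+\rho_i\big)\\
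&=-\int_{\{\Phi_{uu}>0\}}(X_1+X_2)\big(\beta(X_1-X_3)+X_4\big),
\end{align*}
where
\[
X_1=\sqrt{\Phi_{uu}c^3}\,u_y,\quad X_2=\sqrt{\frac{c^3}{\Phi_{uu}}}\,\Phi_{uy},\quad X_3=\sqrt{\Phi_{uu}c^3}\,v_y,\quad X_4=\sqrt{\frac{\Phi_{uu}}{c^3}}\,\rho_i .
\]
The function $\beta$ lies between two positive constants. Young's inequality therefore bounds the last expression by $\int\big(-\beta_0X_1^2+C(X_2^2+X_3^2+X_4^2)\big)$. We conclude by \eqref{rho}.
\end{proof}

\begin{lemma}\label{l3}
There are $a\in(0,1]$ and $\Lambda,C_1>0$, depending only on $g,\mu,h^*,\bar\sigma$, such that for every Lipschitz $\chi>0$ with $|\chi'|\le\chi/(\Lambda\ell)$ and every transition,
\begin{equation}\label{lin}
\begin{aligned}
\partial\int\chi G\le{}&-\int\chi\Big(\frac{gh}\mu G+\frac\lambda{16}G'^2+\beta_0\sigma G''c^3u_y^2\Big)\\
&+f\int\chi G'+C_1\int\chi\big(\sigma v_y^2+v^2+|v|^3\big),
\end{aligned}
\end{equation}
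where $G$ and its derivatives are evaluated at $u$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l2} with $\Phi=\chi G$ and $P=|p|^3$. In this proof $C$ is independent of $a$ and $\Lambda$. From $|u|\le|v|+C|p|$ and $c|p|\le1$ we get
\begin{equation}\label{cG}
c^3/G''\le Ca^{-3}(1+|v|^3).
\end{equation}
From \eqref{G} and \eqref{ueq} we get $G''|p|^3\le C(aG'^2+|v|^3)$. Thus the last term in Lemma \ref{l2} is at most
\[
C\int\chi\Big(\sigma v_y^2+(\bar\sigma a+\Lambda^{-2}a^{-3})G'^2+(\bar\sigma+\Lambda^{-2}a^{-3})|v|^3\Big).
\]
Choose $a$ and then $\Lambda$ so that $C(\bar\sigma a+\Lambda^{-2}a^{-3})\le\lambda/8$. Finally, \eqref{G} gives
\[
-\frac{gh}\mu G'\cdot(u-v)\le-\frac{gh}\mu G-\frac\lambda4G'^2+\frac\lambda{16}G'^2+16\lambda v^2 .
\]
Adding these estimates proves \eqref{lin}.
\end{proof}

From now on $a$ and $\Lambda$ are fixed. We set
\[
\D=\V+\|v_y\|_2^2,\qquad \mathcal I=\int G''(u)c^3u_y^2 .
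\]
For $v\in H_0^1$ we have $\|v\|_\infty^2\le m\|v_y\|_2^2$ and $\|v\|_\infty^2\le2\|v\|_2\|v_y\|_2$. Consequently,
\begin{equation}\label{vv}
\|v\|_\infty^2+\|v\|_\infty^3+\|v\|_\infty^4\le C\|v_y\|_2^2\qquad\text{when }\|v\|_2\le1 .
\end{equation}

\begin{lemma}\label{l4}
The numbers $\delta_0$ and $\theta$ can be chosen, in the order stated in Theorem \ref{t1}, so that the following holds for $\delta\ge\delta_0$ and $k\le\theta q$. There are $r_1,\gamma>0$ such that every transition whose new state has $\V\le r_1$ satisfies $\|v\|_2\le1$, $f^2\le C\V$ and
\begin{equation}\label{lyap}
\partial\V\le-\gamma(\D+\sigma\mathcal I).
\end{equation}
\end{lemma}

\begin{proof}
Because $\int h^{-1}=L$, the energy $E$ differs by a constant from
\[
\int\Big(\frac{v^2}2+\frac{gh}2+\sigma\sqrt{h^{-2}+h_y^2}\Big),
\]
which is convex in $(h,v)$. Using convexity, then \eqref{sch}, and then $\tau\le\tau_0$, we obtain
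\begin{align*}
\partial E&\le\int v\,\partial v+\int\Big(\frac g2-\frac{\sigma c}{h^2}-\sigma z_y\Big)\partial h\\
&=f\int v-\int hh^-v_y^2\Big(\mu+\tau\Big(\frac{gh}2-\frac{\sigma c}h\Big)\Big)
\le f\int v-\frac{\mu h^{*2}}8\|v_y\|_2^2 .
\end{align*}
Convexity also gives $\partial\big(\frac q2(k^2\xi^2+s^2)\big)\le-qk^3\xi^2+qks^2-qsf$.

The number $r_1$ is chosen after the gains. By Lemma \ref{l1} and $|f|\le CN$, we can take it so small that $\|v\|_2\le1$, $\int G\le1$, $|f|\le a\lambda/8$ and $f^2\le C\V$. By \eqref{vv}, the last term of \eqref{lin} with $\chi=1$ is then at most $C_2\|v_y\|_2^2$, where $C_2$ does not depend on the gains. Set $\delta_0=8(C_2+1)/(\mu h^{*2})$.

The feedback law can be written as
\begin{equation}\label{fb2}
\delta\int v+\int u-qs=-f/\omega .
\end{equation}
By \eqref{G}, the terms of $\partial\V$ that contain $f$ add up to
\[
f\Big(\delta\int v+\int G'-qs\Big)\le-\frac{f^2}\omega+\frac{|f|}a\int G\le-\frac{f^2}\omega+\frac\lambda8\int G .
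\]
Therefore
\[
\partial\V\le-\|v_y\|_2^2-\frac{3\lambda}8\int G-\beta_0\sigma\mathcal I-\frac{f^2}\omega-qk^3\xi^2+qks^2 .
\]
By \eqref{u1} and \eqref{fb2}, $q^2s^2\le C_3(\|v_y\|_2^2+\int G+f^2)$, where $C_3$ does not depend on $k$ or $q$. With $\theta=\min(1/2,\lambda/8,1/\omega)/(2C_3)$, we get
\[
\partial\V\le-\frac12\|v_y\|_2^2-\frac\lambda4\int G-\beta_0\sigma\mathcal I-qk^3\xi^2-qks^2 .
\]
Finally, $E\le C(\|v\|_2^2+\int G)$. This follows from $\mu\|h-h^*\|_\infty\le\|u\|_1+\|v\|_1$, from \eqref{u1}, and from $\sqrt{1+p^2}-1\le\min(p^2,|p|)\le C(G+v^2)$. Inequality \eqref{lyap} follows.
\end{proof}

We fix such gains. By Lemma \ref{l1}, we may decrease $r_1$ so that every regular state with $\V\le r_1$ has $\|p\|_1<h^{*2}/8$.

\begin{lemma}\label{l5}
Let $0\le\chi\le1$ be Lipschitz, let $b\ge1$, and set $Q=\int\chi^2(|u|-b)_+^2$. Every transition whose new state has $\V\le r_1$ satisfies
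\[
\partial Q\le-\frac\lambda2Q+C\D\Big(\sigma+\int\chi^2\Big)+\frac{C\sigma}b(1+\D)\int\chi'^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{l2} with $P=1+|p|$. The first term on the right is at most
\[
-\lambda Q+2\int\chi^2(|u|-b)_+\big(|f|+2\lambda|v|\big)\le-\frac\lambda2Q+C\D\int\chi^2 .
\]
On $\{|u|>b\}$ we have $1+|p|\le C(G(u)+v^2)$, so $\int\Phi_{uu}(v_y^2+P)\le C\D$. The remaining integrand is $8\chi'^2c^3(|u|-b)_+^2$. Consider a point where $|u|>b$. If $|v|\ge|u|/2$, then $c^3u^2\le8|v|^3/b$. Otherwise $|p|\ge|u|/C$, and $c^3u^2\le C/b$. In both cases $c^3u^2\le C(1+\D)/b$, by \eqref{vv}.
\end{proof}

\begin{lemma}\label{l6}
There is $r_0\in(0,r_1)$ such that, for every $\tau\le\tau_0$, every regular state with $\V^-\le r_0$ is the previous state of a transition with $\V\le\V^-$.
\end{lemma}

\begin{proof}
For $\vartheta\in[0,1]$, multiply $\xi^-$, $w^-$, $v^-$ and $1/h^--1/h^*$ by $\vartheta$. This gives a path of regular previous states that starts at the equilibrium. By Lemma \ref{l1}, all of them have $\V^-<r_1$ if $r_0$ is small.

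Let $z\in C^0([0,m])$ vanish at both ends, with $\|z\|_\infty<1$. Put $c=\sqrt{1-z^2}$ and $p=z/c$, and suppose that $\|p\|_1\le h^{*2}/8$. By monotonicity there is a unique $A\in[\frac34h^{*2},\frac54h^{*2}]$ such that $h=(A+2\int_0^yp)^{1/2}$ satisfies $\int h^{-1}=L$. Put $v=\int_0^y\partial(1/h)$, which vanishes at both ends. Determine $\xi,w,f$ from \eqref{fb} and the first two equations of \eqref{sch}; this linear system is solvable because $1+\omega q\tau(1+k\tau)>0$. We have obtained a regular state. Let $\mathcal T(\vartheta,z)=\tilde z\in C^1$ be the solution of
\[
\sigma(hh^-\tilde z_y+c)_y=\partial u+gp-f,\qquad\tilde z(0)=\tilde z(m)=0 .
\]
Fixed points of $\mathcal T(\vartheta,\cdot)$ are transitions. For $z_*\in(0,1)$, the map $\mathcal T$ is continuous and compact, for the uniform norm, on the closure of
\[
\Omega=\{(\vartheta,z):\ \|z\|_\infty<z_*,\ \|p\|_1<h^{*2}/8,\ \V<r_1\}.
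\]

Consider a fixed point in this closure. Lemma \ref{l4} gives $\V\le\V^-<r_1$, and hence $\|p\|_1<h^{*2}/8$. The next bounds may depend on $\sigma$, $\tau$ and the given state, but not on $\vartheta$ or $z_*$. Lemma \ref{l4} and Lemma \ref{l5}, with $\chi=b=1$, bound $\|u\|_2$, and so they bound $\int(1-z^2)^{-1}=\int(1+p^2)$. Equation \eqref{ueq} then bounds $\|K_y\|_1$. By Rolle's theorem $K=c$ at some point, so $\|z_y\|_\infty$ is bounded as well. A Lipschitz bound for $z$ and a bound for $\int(1-z^2)^{-1}$ keep $|z|$ away from $1$. Thus, for $z_*$ close to $1$, there is no fixed point on the relative boundary of $\Omega$.

For $\vartheta=0$ we have $\V^-=0$, so $z=0$ is the only fixed point. An element of the kernel of $I-D_z\mathcal T(0,0)$ solves the linearized scheme, that is,
\begin{gather*}
v-(\tau\mu h^{*2}+\tau^2gh^{*3})v_{yy}+\tau^2\sigma h^{*5}v_{yyyy}=\tau f,\qquad v=v_{yy}=0\ \text{ at }y=0,m,\\
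z=-\tau h^{*3}v_{yy},\qquad u=v-\tau\mu h^{*2}v_{yy},\qquad s=-\tau(1+k\tau)f,
\end{gather*}
together with \eqref{fb2}. Expansion in a sine series shows that $\int v$ and $\int u$ are positive multiples of $f$. Then \eqref{fb2} forces $f=0$, and so $z=0$. This nondegenerate fixed point has index $\pm1$. Homotopy invariance of the Leray-Schauder degree \cite{Deim} gives a fixed point for $\vartheta=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: approximate solutions.} Mollify, with an even kernel supported in $[-1/n,1/n]$, the even periodic extension of $1/h[0]$ and the zero extension of $v[0]$. For small $\varepsilon$, this gives regular states with $\V\le CN_0\le r_0$. Take $\tau=\tau_n\to0$ and iterate Lemma \ref{l6}. With $j$ counting the time steps, \eqref{lyap} gives
\begin{equation}\label{sum}
\V_j+\sum_{i>j}\tau(\D_i+\sigma\mathcal I_i)\le CN_0e^{-2\gamma j\tau}.
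\end{equation}
Let $h^n,v^n,\dots$ be the functions equal to the $j$-th iterate on $((j-1)\tau,j\tau]$.

\emph{Step 2: compactness.} In Steps 2--4 we work on a bounded time interval, and constants may depend on it and on $\sigma$. By \eqref{zy} and \eqref{cG},
\[
\|z_y^n\|_2\le C\big(1+\|v^n\|_\infty^{3/2}\big)(\mathcal I^n)^{1/2}+C\big(1+\|v^n_y\|_2\big).
\]
By \eqref{vv} and \eqref{sum}, $\|v^n\|_\infty$ is bounded in $L^4_t$. Hence $z^n$ is bounded in $L_t^{8/7}H_0^1$. By \eqref{sch}, $\partial h^n$ is bounded in $L^2_tL^2$ and $\partial v^n$ is bounded in $L_t^{8/7}H^{-1}$. The size $N$ is bounded too. By the Arzel\`a-Ascoli argument and a diagonal extraction, a subsequence has the following properties:
\begin{itemize}
\item $\xi^n,w^n$ converge uniformly, and both $h^n$ and $(h^n)^-$ converge to $h$ in $L^2$, uniformly in $t$;
\item $v^n[t]\rightharpoonup v[t]$ in $L^2$ for every $t$, and $v^n\rightharpoonup v$ in $L^2_tH_0^1$;
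\item $z^n\rightharpoonup z$ in $L_t^{8/7}H_0^1$.
\end{itemize}
The limit satisfies (a) of Definition \ref{d1} and takes the initial data.

\emph{Step 3: the curvature term.} For $|\zeta|\le1$ we have
\begin{equation}\label{mono}
(z^n-\zeta)p^n+c^n-\sqrt{1-\zeta^2}=\frac{1-z^n\zeta-c^n\sqrt{1-\zeta^2}}{c^n}\ge\frac12(z^n-\zeta)^2 .
\end{equation}
Take $\zeta=z(t,y)$ and integrate in $t$ and $y$. Weak-strong convergence gives
\[
\iint(z^n-z)p^n=-\frac12\iint(z^n-z)_y(h^n)^2\to0,
\]
and concavity gives $\limsup\iint c^n\le\iint\sqrt{1-z^2}$. Thus $z^n\to z$ and $c^n\to c$ in $L^2_tL^2$.

Next take a constant rational $\zeta$ in \eqref{mono}, multiply by a nonnegative test function, and pass to the limit by the same integration by parts. For almost every $t$ we obtain, as measures,
\[
(z-\zeta)D(h^2/2)+\big(c-\sqrt{1-\zeta^2}\big)dy\ge0 .
\]
The absolutely continuous part says that $z$ maximizes $\zeta p+\sqrt{1-\zeta^2}$, so $z=p/\sqrt{1+p^2}$. The singular part, with $\zeta=\pm1$, gives the rest of (c).

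\emph{Step 4: the feedback.} On $[0,d]$ we have $|z^n|\le\sqrt d\,\|z_y^n\|_2$. Hence $|p^n|\le1$ on $[0,d]$, except for a set of times of measure at most $C\sqrt d$. For small $d$ it follows that
\[
\Big\|h^n(\cdot,0)-\frac1d\int_0^dh^n\,dy\Big\|_{L^1_t}\le C\sqrt d .
\]
Letting $n\to\infty$ and then $d\to0$ shows that $h^n(\cdot,0)\to h(\cdot,0)$ in $L^1_t$. The same holds at $y=m$. Thus $f^n$ converges to the function \eqref{fb}. Every term of \eqref{sch} now passes to the limit, which proves (b).

Estimate \eqref{dec} follows from \eqref{sum}, Lemma \ref{l1} and lower semicontinuity. Spillage is excluded by taking $M\sqrt\varepsilon<H_{\max}-h^*$.
\end{proof}

We record a consequence of Lemma \ref{l5} and \eqref{sum} for the approximate solutions. Suppose that $\int\chi^2\le4r$ and $\int\chi'^2\le10/r$. If $Q=0$ at some time step, then at all later time steps
\begin{equation}\label{prop}
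\int\chi^2(|u|-b)_+^2\le C\Big(r+\sigma+\frac\sigma{rb}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
We work with the approximate solutions. Fix $y_1\in[0,m]$ and set
\[
I=[y_1-\ell,y_1+\ell]\cap[0,m],\qquad\chi=e^{-|y-y_1|/(\Lambda\ell)},\qquad F=\int\chi G(u).
\]
Call an index $j$ \emph{bad} if $\max_I|u|>1$ at the $j$-th time step. Let $B_j=1$ for bad indices and $B_j=0$ otherwise.

Suppose that $j$ is bad and $\|v\|_\infty\le1$, and put $\tilde u=\min(|u|,1)$. On $\{|u|\le1\}$ both $c$ and $G''$ have a positive lower bound. Since $|I|\ge\ell/C$, we get
\begin{align*}
1=\max_I\tilde u^2&\le\frac1{|I|}\int_I\tilde u^2+2\int_I|\tilde u\tilde u_y|\\
&\le\frac C\ell\int_I(\tilde u^2+\sigma\tilde u_y^2)\le\frac C\ell\int\chi\big(G'^2+\sigma G''c^3u_y^2\big).
\end{align*}
If instead $\|v\|_\infty>1$, then $\D\ge1/m$. Next, $\int\chi\le2\Lambda\ell$. Hence $f\int\chi G'\le\frac\lambda{32}\int\chi G'^2+C\ell\D$, and the last term of \eqref{lin} is at most $C\ell\D$. In all cases, \eqref{lin} gives
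\begin{equation}\label{heal}
\partial F_j\le-\lambda_jF_j-C^{-1}\ell B_j+C\ell\D_j,\qquad\lambda_j=\frac g\mu\min h_j .
\end{equation}

By Lemma \ref{l1} and \eqref{sum}, $\sum_j\tau|\lambda_j-\lambda|\le C$. Let $t_1=(2\lambda)^{-1}\ln_+(1/\sigma)$ and $j_1=\lceil t_1/\tau\rceil$. Once $\tau t_1\le1$, inequality \eqref{heal} yields
\[
F_{j_1}\le F_0\prod_{j=1}^{j_1}(1+\tau\lambda_j)^{-1}+C\ell\le Ce^{-\lambda t_1}+C\ell\le C\ell .
\]
Summing \eqref{heal} over $j>j_1$ now gives $\sum_{j>j_1}\tau B_j\le C_4$, with $C_4$ independent of $y_1$. So there is a time step, not later than $t_2=t_1+C_4+2$, at which $|u|\le1$ on $I$.

Apply \eqref{prop} from that time step, with $b=1$, $r=\ell$ and a cutoff that is supported in $I$ and equals $1$ for $|y-y_1|\le\ell/2$. We obtain
\[
\int_{\{|y-y_1|\le\ell/2\}}(|u|-1)_+^2\le C\ell\qquad\text{for }t\ge t_2 .
\]
At most $C/\ell$ such intervals cover $[0,m]$, so $\int(|u|-1)_+^2\le C$ at time $t_2$. Lemma \ref{l5} with $\chi=b=1$, together with \eqref{sum}, bounds this integral by $Ce^{-2\gamma(t-t_2)}$ for $t\ge t_2$. Since $u^2\le C\big((|u|-1)_+^2+G(u)\big)$ and $\mu h_y=u-v$, we conclude that $\|h_y^n[t]\|_2\le Ce^{-\gamma(t-t_2)}$. This bound passes to the limit for every $t\ge t_2$. It remains to enlarge $M$.
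\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Constants may now depend on the initial state, but still not on $\sigma$. We assume that $J_0>0$. For $J_0<0$, change the signs of the functions $\eta$ and $Z$ below.

\emph{Step 1: the step does not spread.} There is $b_0\ge1$ such that the mollified data satisfy $|u|\le b_0$ for $|y-y_0|>1/n$. For $r>0$, let $A_r=\{y\in(0,m):r/2\le|y-y_0|\le r\}$. Choose a cutoff that equals $1$ on $A_r$ and is supported in $r/4\le|y-y_0|\le2r$, and set
\[
b=b_0\max\big(1,(\sigma/r^2)^{1/3}\big).
\]
For large $n$ we have $Q=0$ initially, so \eqref{prop} holds at all times. Therefore $u^n[t]$ is bounded in $L^2(A_r)$, and
\[
\int_{A_r}|u^n|\le rb+C\big(r+\sqrt{\sigma r}+\sqrt{\sigma/b}\big)\le C\big(r+(\sigma r)^{1/3}\big).
\]
Pass to the limit and sum over the radii $2^{-i}r$. For every $t$, the level $h[t]$ is locally $H^1$ away from $y_0$, and
\begin{equation}\label{mod}
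\int_{\{0<|y-y_0|<r\}}|u[t]|\le C\big(r+(\sigma r)^{1/3}\big)\qquad\text{for all }r>0 .
\end{equation}
Thus the averages of $h[t]$ over $(y_0,y_0+r)$ and $(y_0-r,y_0)$ tend to $h_\pm(t)$ as $r\to0$, uniformly in $t$. These averages are continuous in $t$. Hence $J$ is continuous and $T>0$. Theorem \ref{t2} gives $T\le T_\sigma$, and (i) is proved. By (c) of Definition \ref{d1},
\begin{equation}\label{z1}
z(t,y_0)=1\qquad\text{for almost every }t<T .
\end{equation}

\emph{Step 2: the two menisci.} Let $\alpha(x)$, $x\ge0$, be the solution of
\[
\alpha'\cos\alpha=-2\sqrt{g/\sigma}\,\sin(\alpha/2)
\]
that decreases from $\alpha(0)=\pi/2$ to $0$. With $x=|y-y_0|/h^*$, define
\[
Z=\sin\alpha,\qquad\eta=-2\sgn(y-y_0)\sqrt{\sigma/g}\,\sin(\alpha/2).
\]
Differentiation gives, for $y\ne y_0$,
\begin{equation}\label{men}
h^*\eta_y=\tan\alpha,\qquad\sigma h^{*2}Z_y=gh^*\eta,\qquad\eta(y_0\pm)=\mp\sqrt{2\sigma/g}.
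\end{equation}
Write $Y=|y-y_0|/\ell$. The variation of $\eta$ between $y_0\pm$ and $y$ is at most $C\ell\min(1,\sqrt Y)$.

To compare the solution with $\eta$, set
\[
\phi=\mu(h-h^*-\eta)+\int_{y_0}^yv .
\]
Equations \eqref{m1} and \eqref{m2} give $(v+\mu Dh)_t=\big(\sigma(h^2z_y+c)-gh^2/2\big)_y+f$. Integrate in $y$ and use \eqref{men}. Up to a term that depends only on $t$ and is the same on both sides of $y_0$, we obtain
\begin{equation}\label{phi}
\phi_t=\sigma h^{*2}(z-Z)_y-\lambda\phi-\frac g2(h_\pm-h^*)^2+R\qquad\text{for }\pm(y-y_0)>0,
\end{equation}
where
\[
R=\sigma(h^2-h^{*2})z_y+\sigma c+f\cdot(y-y_0)+\lambda\int_{y_0}^yv-\frac g2\big((h-h^*)^2-(h_\pm-h^*)^2\big).
\]

Let $\chi=\exp(-\sqrt g\,Y/h^*)$. Its integral over either side of $y_0$ is comparable to $\ell$. Denote by $\langle\cdot\rangle_\pm$ the averages over the two sides with weight $\chi$, and set
\[
\tilde\phi=\phi-\langle\phi\rangle_\pm\quad\text{for }\pm(y-y_0)>0,\qquad A=\langle\phi\rangle_+-\langle\phi\rangle_- .
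\]
The unspecified term in \eqref{phi} cancels in both quantities. The right side of \eqref{phi} lies in $L^1_{loc}(\mathbb R_+;L^2)$, so $A$ and $t\mapsto\tilde\phi[t]\in L^2$ are locally absolutely continuous. By \eqref{men},
\begin{equation}\label{JA}
\mu\big(J+\sqrt{8\sigma/g}\big)=A+\tilde\phi(y_0+)-\tilde\phi(y_0-).
\end{equation}

\emph{Step 3: the remainder.} In Steps 3 and 4, integrals are taken over either one of the two sides. There $\phi_y=u-\mu\eta_y$. By \eqref{mod}, the variation of $\phi$ between $y_0\pm$ and $y$ is at most $C\ell(Y+Y^{1/3})$. Since $\mu h_y=u-v$, the same bound holds for $h$, with an additional factor $1+\|v\|_\infty$. Consequently,
\begin{equation}\label{bds}
|\tilde\phi|\le C\ell(1+Y),\quad\int\chi|\tilde\phi_y|\le C\ell,\quad\int\chi(1+Y)|h_y|\le C\ell(1+\|v\|_\infty).
\end{equation}
We may assume that $\gamma<\lambda/2$. Put
\[
\nu(t)=\|h-h^*\|_\infty+\|v\|_\infty+|f|+\ell,\qquad\varrho(t)=e^{-\gamma t}+\ell .
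\]
By \eqref{dec}, $\int_t^{t+1}\nu\,dt'\le C\varrho(t)$. We claim that
\begin{equation}\label{Rb}
\Big|\int\chi\psi R\Big|\le C\ell^2\nu\qquad\text{for }\psi=1\text{ and for }\psi=\tilde\phi/\ell .
\end{equation}
All terms of $R$ except the first are bounded pointwise by $C\ell(1+Y)\nu$. For the first, integrate by parts and use $|z|\le1$. By \eqref{bds}, both the supremum and the variation of $\chi\psi(h^2-h^{*2})$ are at most $C\nu$. This proves \eqref{Rb}.

\emph{Step 4: convergence to the menisci.} Let $t<T$. Multiply \eqref{phi} by $\chi\tilde\phi$, which has zero integral, and integrate by parts. The boundary term at $y_0$ vanishes by \eqref{z1}. The boundary term at the wall is $O(\ell^4)$, since $\chi$ is exponentially small there. Hence
\[
\frac12\frac d{dt}\int\chi\tilde\phi^2\le-\lambda\int\chi\tilde\phi^2-\sigma h^{*2}\int(\chi\phi_y+\chi'\tilde\phi)(z-Z)+C\ell^3\nu .
\]
We have $\phi_y=v+\mu(p/h-\tan\alpha/h^*)$, and the map $p\mapsto p/\sqrt{1+p^2}$ is increasing and $1$-Lipschitz. Thus
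\[
\phi_y(z-Z)\ge\frac\mu{h^*}(z-Z)^2-2|v|-C\|h-h^*\|_\infty|h_y| .
\]
By Young's inequality and the choice of $\chi$,
\[
\sigma h^{*2}|\chi'\tilde\phi\,(z-Z)|\le\frac{\sigma\mu h^*}2\chi(z-Z)^2+\frac\lambda2\chi\tilde\phi^2 .
\]
Combining these estimates with \eqref{bds}, we get
\[
\frac d{dt}\int\chi\tilde\phi^2+\lambda\int\chi\tilde\phi^2+\sigma\mu h^*\int\chi(z-Z)^2\le C\ell^3\nu .
\]
Initially $\int\chi\tilde\phi^2\le C\ell^3$. Let $\kappa(t)=\big(\ell^{-1}\int_0^m\chi(z-Z)^2dy\big)^{1/2}$. Gronwall's inequality gives, for $t\le T$,
\begin{equation}\label{conv}
\int\chi\tilde\phi^2\le C\ell^3\varrho(t),\qquad\int_t^{\min(t+1,T)}\kappa^2\,dt'\le C\varrho(t).
\end{equation}
Average $\tilde\phi$ over $0<Y<Y_0$, and use \eqref{conv} and the bound on the variation of $\phi$. This gives $|\tilde\phi(y_0\pm)|\le C\ell\big(Y_0^{1/3}+(\varrho/Y_0)^{1/2}\big)$ for $Y_0\le1/C$. Taking $Y_0$ to be a small fixed multiple of $\varrho^{3/5}$, we find
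\begin{equation}\label{tr}
|\tilde\phi(t,y_0\pm)|\le C\ell\varrho(t)^{1/5}.
\end{equation}

\emph{Step 5: the height of the step.} Average \eqref{phi} over the two sides and subtract. Integration by parts and \eqref{z1} give $\sigma|\langle(z-Z)_y\rangle_\pm|\le C\ell(\kappa+\ell)$. With \eqref{Rb}, we obtain for almost every $t<T$
\[
\dot A=-\lambda A-g(\bar h-h^*)J+O\big(\ell(\nu+\kappa)\big).
\]
By \eqref{JA} and \eqref{bds}, $\mu J=A+O(\ell)$. Therefore
\[
\dot A=-\frac{g\bar h}\mu A+O\big(\ell(\nu+\kappa)\big),\qquad A(0)=\mu J_0+O(\ell).
\]
Since $g\bar h/\mu\ge\lambda/2$, variation of constants and \eqref{conv} give
\[
A(t)=\mu J_0\exp\Big(-\frac g\mu\int_0^t\bar h\,dt'\Big)+O\big(\ell\varrho(t)^{1/2}\big).
\]
Inserting this and \eqref{tr} into \eqref{JA} proves \eqref{law}, with $\gamma'=\gamma/5$.

The bound for $J_\infty$ follows from $|\bar h-h^*|\le N$ and \eqref{dec}. At $t=T$, estimate \eqref{law} reads
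\[
J_\infty e^{-\lambda T}\exp\Big(\frac g\mu\int_T^\infty(\bar h-h^*)\,dt\Big)=\sqrt{\frac{8\sigma}g}\,\Big(1+O\big(e^{-\gamma'T}+\sigma^{1/10}\big)\Big).
\]
It shows first that $e^{-\lambda T}\le C\sqrt\sigma$, so $T\to\infty$ as $\sigma\to0$. It then gives $J_\infty e^{-\lambda T}=(1+o(1))\sqrt{8\sigma/g}$, which is (iii).
\end{proof}

\section{Concluding Remarks}\label{s5}

The feedback law of \cite{KVK} does not depend on surface tension, and for the small $BV$ data and the gains considered here neither does the decay estimate \eqref{dec}, as long as $\sigma\le\bar\sigma$. The regularity of the surface does depend on it. Along limit solutions, every $\sigma\in(0,\bar\sigma]$ removes all steps in finite time, and for a single step between Lipschitz profiles this takes a time of order $\ln(1/\sigma)$ when $\sigma$ is small.

Several questions remain. We have not proved that weak solutions are unique, or that every weak solution is a limit solution. We have not excluded that a step reopens between $T$ and $T_\sigma$, and we have not shown that $J_\infty$ converges as $\sigma\to0$. It would also be of interest to treat large steps and all values of the gain $\delta$.

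\begin{thebibliography}{99}
\bibitem{ACM} F. Andreu-Vaillo, V. Caselles and J. M. Maz\'on, \emph{Parabolic Quasilinear Equations Minimizing Linear Growth Functionals}, Birkh\"auser, 2004.
\bibitem{BDP} M. Bertsch and R. Dal Passo, Hyperbolic phenomena in a strongly degenerate parabolic equation, \emph{Arch. Rational Mech. Anal.} 117 (1992).
\bibitem{BD} D. Bresch and B. Desjardins, Existence of global weak solutions for a 2D viscous shallow water equations and convergence to the quasi-geostrophic model, \emph{Comm. Math. Phys.} 238 (2003).
\bibitem{BH} C. Burtea and B. Haspot, Vanishing capillarity limit of the Navier-Stokes-Korteweg system in one dimension with degenerate viscosity coefficient and discontinuous initial density, arXiv:2104.10915.
\bibitem{CCCSS} J. Calvo, J. Campos, V. Caselles, \'O. S\'anchez and J. Soler, Qualitative behaviour for flux-saturated mechanisms: travelling waves, waiting time and smoothing effects, \emph{J. Eur. Math. Soc.} 19 (2017), 441--472.
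\bibitem{Coron} J.-M. Coron, Local controllability of a 1-D tank containing a fluid modeled by the shallow water equations, \emph{ESAIM Control Optim. Calc. Var.} 8 (2002).
\bibitem{CHXZ} J.-M. Coron, A. Hayat, S. Xiang and C. Zhang, Stabilization of the linearized water tank system, arXiv:2103.08293.
\bibitem{Deim} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.
\bibitem{GP} J.-F. Gerbeau and B. Perthame, Derivation of viscous Saint-Venant system for laminar shallow water; numerical validation, \emph{Discrete Contin. Dyn. Syst. Ser. B} 1 (2001).
\bibitem{Haspot} B. Haspot, Vortex solutions for the compressible Navier-Stokes equations with general viscosity coefficients in 1D: regularizing effects or not on the density, arXiv:1901.03150.
\bibitem{Hoff} D. Hoff, Global existence for 1D, compressible, isentropic Navier-Stokes equations with large initial data, \emph{Trans. Amer. Math. Soc.} 303 (1987).
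\bibitem{KK} I. Karafyllis and M. Krstic, Spill-free transfer and stabilization of viscous liquid, arXiv:2108.11052.
\bibitem{KKs} I. Karafyllis and M. Krstic, Stabilization and spill-free transfer of viscous liquid in a tank, arXiv:2306.11543.
\bibitem{KVKf} I. Karafyllis, F. Vokos and M. Krstic, Feedback stabilization of tank-liquid system with robustness to wall friction, arXiv:2206.01385.
\bibitem{KVK} I. Karafyllis, F. Vokos and M. Krstic, Feedback stabilization of tank-liquid system with robustness to surface tension, arXiv:2301.01688.
\bibitem{LLP} J. Li, X. Liu and D. Peschka, Local well-posedness and global stability of one-dimensional shallow water equations with surface tension and constant contact angle, arXiv:2401.03911.
\bibitem{LWZ} J. Ling, H. Wen and X. Zhao, Vanishing capillary limit for compressible Navier-Stokes-Korteweg system in a bounded interval with large initial data, arXiv:2608.05849.
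\bibitem{MV} A. Mellet and A. Vasseur, On the barotropic compressible Navier-Stokes equations, \emph{Comm. Partial Differential Equations} 32 (2007).
\bibitem{ST} A. Sobnack and P. M. Topping, Delayed parabolic regularity for curve shortening flow, preprint, 2024.
\end{thebibliography}

\end{document}
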